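# A short proof that the confidence limits of a two-stage adaptive bioequivalence procedure are ordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Østerdal, Raymond and Pipper proposed a two-stage adaptive version of the two one-sided tests (TOST) procedure, and gave conditions under which its lower confidence limit is below its upper limit. We prove this theorem, for one and for two endpoints, by writing down a point that lies between the limits. Each limit is compared with this point on its own. No analysis of the joint interim decisions and no minimization of p-value functions is needed, and the result holds under weaker conditions. We also give a short proof that the stagewise p-values used for two endpoints are asymptotically valid.

**Keywords:** *Adaptive design, Bioequivalence, Combination tests, Futility bound, Multiple endpoints, Confidence limits*

## 1 Introduction

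When a bioequivalence trial has to be planned with little information on variability, it can be run in two stages, with the size of the second chosen after the first. The two one-sided tests of Schuirmann [1] are then carried out as combination tests [2, 3]. Østerdal, Raymond and Pipper [4] give each test its own interim decision, including a binding stop for futility. They obtain confidence limits by inverting overall p-values of the type studied by Brannath, Posch and Bauer [5]. The two limits may then rest on different data, and they can come out in the wrong order. This matters, since being non-empty is among the basic requirements on an interval reported after an adaptive trial [6].

The main theorem of [4], Proposition 1 there together with its two-endpoint version Proposition 2, gives conditions that exclude a reversal. Its proof, the only one we know of, goes through four scenarios for the pair of interim decisions. When both tests continue, it bounds the sum of the two p-values by minimizing a sum of two normal distribution functions. In this note we provide:

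1. a proof that handles one limit at a time and needs no such minimization;
2. weaker conditions, which are linear in the standard errors;
3. a short proof of the remaining result of [4], on the validity of the two-endpoint p-values.

The idea is easily stated for one endpoint. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$. If stage 1 were a fixed design, with estimate $\hat\theta_1$ and standard error $\sigma_1$, we would report the interval

$$
I=[\hat\theta_1-z\sigma_1,\ \hat\theta_1+z\sigma_1].
$$

*The point of $I$ nearest to zero lies between the adaptive limits, whatever happens at stage 2.*

Section 2 treats one endpoint and Section 3 treats two. Section 4 compares the argument with that of [4]. All proofs are in the Appendix, and none relies on a result from [4].

## 2 The adaptive TOST procedure

Fix an equivalence margin $\Delta>0$, a level $\alpha\in(0,1)$, and efficacy and futility bounds $0<\alpha_1<\alpha_0<1$. Put $z_i=\Phi^{-1}(1-\alpha_i)$, so that $z_0<z_1$. Stage $j=1,2$ yields an estimate $\hat\theta_j$ of the treatment difference $\theta$, with standard error $\sigma_j>0$.

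For a combination function $C$, the overall p-value [5] is

$$
Q(p_1,p_2,\alpha_1,\alpha_0)=
\begin{cases}
p_1, & p_1\notin(\alpha_1,\alpha_0],\\[4pt]
\alpha_1+\displaystyle\int_{\alpha_1}^{\alpha_0}\!\!\int_0^1 \mathbf 1\{C(v,w)\le C(p_1,p_2)\}\,dw\,dv, & p_1\in(\alpha_1,\alpha_0].
\end{cases}
$$

The branch assigned to the boundary values $p_1=\alpha_0,\alpha_1$ makes no difference below.

The *lower test* is the test of $\theta\le-\Delta$. It *continues* to stage 2 if $z_0\le(\hat\theta_1+\Delta)/\sigma_1<z_1$, and otherwise it *stops*. Following [4], define the shifted p-values and bounds

$$
p_j^\delta=\Phi\Big(\frac{\delta-\hat\theta_j}{\sigma_j}\Big),\qquad
\alpha_i^\delta=\Phi\Big(\frac{\delta+\Delta}{\sigma_1}-z_i\Big),
\tag{1}
$$

and the lower confidence limit

$$
l=\inf\{\delta:\ Q(p_1^\delta,p_2^\delta,\alpha_1^\delta,\alpha_0^\delta)\ge\alpha\}.
\tag{2}
$$

The upper limit $u$ is defined by reflection: $-u$ is the limit (2) computed from the estimates $-\hat\theta_j$.

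**Proposition 1.** *Suppose that*

$$
z_1-z_0<2z\qquad\text{and}\qquad (z_1-z)\,\sigma_1<\Delta .
\tag{3}
$$

*Then $l<u$. Moreover, $[l,u]$ contains the point of $I$ nearest to zero.*

The proof is in Appendix A.1. Proposition 1 of [4] assumes $\alpha_0\le0.5$, $\alpha_1<\alpha$, $z_1<2z$ and the second inequality in (3). Since $\alpha_0\le 0.5$ means $z_0\ge0$, these assumptions imply (3). Condition (3) also admits much milder futility rules. With $\alpha=0.05$ and $\alpha_1=0.03$, its first part holds for all futility bounds $\alpha_0\le0.92$.

## 3 Multiple endpoints

Now let $\theta^{(1)},\theta^{(2)}$ be the differences for two endpoints, such as log AUC and log $C_{\max}$. Their stagewise estimates are $\hat\theta_j^{(k)}$, with standard errors $\sigma_j^{(k)}$. Let $\hat\theta_j^{\min}\le\hat\theta_j^{\max}$ be the two estimates of stage $j$ in increasing order, and let $\sigma_j^{\min},\sigma_j^{\max}$ be the standard errors that belong to them. These standard errors need not be in increasing order.

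The lower limit $l^{\min}$ of [4] is (2) computed from $(\hat\theta_j^{\min},\sigma_j^{\min})$. Likewise, $-u^{\max}$ is (2) computed from $(-\hat\theta_j^{\max},\sigma_j^{\max})$. Write $a=\sigma_1^{\min}$ and $b=\sigma_1^{\max}$.

**Proposition 2.** *Suppose that*

$$
(z_1-z_0)\max\{a,b\}<z\,(a+b)\qquad\text{and}\qquad (z_1-z)(a+b)<2\Delta .
\tag{4}
$$

*Then $l^{\min}<u^{\max}$.*

The hypotheses in [4] are expressed through

$$
\omega=\frac ab,\qquad \kappa=z_1-\frac{2\Delta}{a+b},\qquad R=\sqrt{\kappa^2+2\,\frac{\omega-1}{\omega+1}\log\omega}
$$

and, for $\omega\ne1$, through the value at $r=R$ of

$$
G(r)=\Phi\Big(\frac{r-\omega\kappa}{\omega-1}\Big)+\Phi\Big(\frac{\kappa-\omega r}{\omega-1}\Big).
$$

We recover the original statement in full.

**Corollary** (Proposition 2 of [4]). *Suppose that $\alpha_0\le0.5$, $\alpha_1<\alpha$, $\min\{1+\omega,1+1/\omega\}\,z>z_1$ and $G(R)>2\alpha$. Then $l^{\min}<u^{\max}$. The condition $G(R)>2\alpha$ holds whenever $(\kappa+R)/2<z$.*

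For $\omega=1$ the function $G$ is undefined. In that case [4] reads both conditions involving $R$ as $\Delta/a>z_1-z$, which is the second inequality in (4). Proposition 2 and the Corollary are proved in Appendix A.2.

Finally, the two-endpoint tests use the stagewise p-values

$$
p_j^{\min}=1-\Phi\Big(\frac{\hat\theta_j^{\min}+\Delta}{\sigma_j^{\min}}\Big),\qquad
p_j^{\max}=1-\Phi\Big(\frac{\Delta-\hat\theta_j^{\max}}{\sigma_j^{\max}}\Big).
$$

For their asymptotic validity, fix the stage $j$ and the parameters, and let the sample size $n$ of that stage tend to infinity. We use the large-sample setting of [4]. For each $k$ there is a $\tau_k>0$ such that $\sqrt n(\hat\theta_j^{(k)}-\theta^{(k)})\to N(0,\tau_k^2)$ in distribution and $\sqrt n\,\sigma_j^{(k)}\to\tau_k$ in probability.

**Proposition 3.** *Let $0\le\gamma\le1$. If $\min_k\theta^{(k)}\le-\Delta$, then*

$$
\limsup_{n\to\infty}P(p_j^{\min}\le\gamma)\le\gamma ,
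$$

*and the probability converges if $\min_k\theta^{(k)}<-\Delta$. The same holds for $p_j^{\max}$ when $\max_k\theta^{(k)}\ge\Delta$ and $\max_k\theta^{(k)}>\Delta$, respectively.*

This is Proposition 3 of [4], with the boundary of the null hypothesis included explicitly. The proof is in Appendix A.3.

## 4 Discussion

The two elementary facts about a single limit, recorded in (5) below, already occur within the scenarios of [4]. They reflect the stagewise ordering familiar from group sequential inference [7]. The new ingredient is the separating point. Once it is available, the decision of the other test never enters the argument, and the two p-values need not be compared. We use no property of $C$, and no continuity or monotonicity of the overall p-value in $\delta$. Calculus appears only in the Corollary, where it translates the hypotheses of [4] into (4).

Propositions 1 and 2 are deterministic. They therefore hold for any rule for choosing the stage 2 sample size, and also when estimated standard errors are inserted in (1). Their conditions can be checked at the interim analysis. They concern the order of the limits, not coverage. Proposition 3, like the original, is pointwise in the parameters.

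For Proposition 3 we keep the idea in [4] of comparing with a single endpoint selected by its standard error, but we let the selection depend on the sign of the critical value. This replaces the five cases considered there. It also avoids the auxiliary lemma in Appendix A.3 of [4], which can fail for negative arguments: with $U=-1$, $V=-2$, $\sigma_1=1$ and $\sigma_2=4$ in the notation used there, its first inequality reads $-1/2\le-1$.

## References

1. Schuirmann DJ. A comparison of the two one-sided tests procedure and the power approach for assessing the equivalence of average bioavailability. *J Pharmacokinet Biopharm* 1987;15:657–680.
2. Koenig F, Wolfsegger M, Jaki T, Schütz H, Wassmer G. Adaptive two-stage bioequivalence trials with early stopping and sample size re-estimation. *Trials* 2015;16(Suppl 2):P218.
3. Maurer W, Jones B, Chen Y. Controlling the type I error rate in two-stage sequential adaptive designs when testing for average bioequivalence. *Stat Med* 2018;37:1587–1607.
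4. Østerdal ML, Raymond K, Pipper C. Properties of a confirmatory two-stage adaptive procedure for assessing average bioequivalence. arXiv:2203.09182, 2022.
5. Brannath W, Posch M, Bauer P. Recursive combination tests. *J Am Stat Assoc* 2002;97:236–244.
6. Robertson DS, Burnett T, Choodari-Oskooei B, Dimairo M, Grayling M, Pallmann P, Jaki T. Confidence intervals for adaptive trial designs I: A methodological review. arXiv:2411.08495, 2024.
7. Tsiatis AA, Rosner GL, Mehta CR. Exact confidence intervals following a group sequential test. *Biometrics* 1984;40:797–803.

## Appendix

### A.1 Proof of Proposition 1

Write $x=\hat\theta_1$ and $a=\sigma_1$. By (1), comparing $p_1^\delta$ with $\alpha_i^\delta$ amounts to comparing $(x+\Delta)/a$ with $z_i$, whatever the value of $\delta$. Thus in (2) we have $Q=p_1^\delta$ for all $\delta$ if the lower test stops, and $Q\ge\alpha_1^\delta$ for all $\delta$ if it continues. Solving $p_1^\delta=\alpha$ and $\alpha_1^\delta=\alpha$ gives

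$$
\begin{aligned}
&\text{stop:}&& l=x-za;\\
&\text{continue:}&& l\le-\Delta+(z_1-z)a\quad\text{and}\quad x\ge-\Delta+z_0a.
\end{aligned}
\tag{5}
$$

By (3), $z>0$, so $I=[x-za,\,x+za]$ has positive length. Let $m$ be the point of $I$ nearest to $0$. If the lower test stops, then $l=x-za\le m$. If it continues, then (5) and (3) give

$$
m\ \ge\ \min\{0,\ x+za\}\ \ge\ \min\{0,\ -\Delta+(z_0+z)a\}\ >\ -\Delta+(z_1-z)a\ \ge\ l .
$$

Hence $l\le m$, with equality only if $m$ is the left end of $I$. By reflection, $m\le u$, with equality only if $m$ is the right end. As $m$ cannot be both ends, $l<u$. ∎

### A.2 Proof of Proposition 2 and the Corollary

*Proposition 2.* Put $x=\hat\theta_1^{\min}\le y=\hat\theta_1^{\max}$, so that (5) holds for $l^{\min}$. By (4), $z>0$, so $[x-za,\,y+zb]$ has positive length. Let $m$ be the point of this interval nearest to

$$
m_0=\Delta\,\frac{a-b}{a+b}=-\Delta+\frac{2\Delta a}{a+b}.
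$$

If the lower test stops, then $l^{\min}=x-za\le m$. If it continues, then $y\ge x\ge-\Delta+z_0a$, and (4) gives

$$
m\ \ge\ \min\{m_0,\ y+zb\}\ \ge\ -\Delta+\min\Big\{\frac{2\Delta a}{a+b},\ z_0a+zb\Big\}\ >\ -\Delta+(z_1-z)a\ \ge\ l^{\min}.
$$

So $l^{\min}\le m$, with equality only if $m=x-za$. The reflection $(x,y,a,b)\mapsto(-y,-x,b,a)$ preserves (4) and changes the signs of $m_0$ and $m$. It gives $m\le u^{\max}$, with equality only if $m=y+zb$. Hence $l^{\min}<u^{\max}$. ∎

*The Corollary.* The first inequality in (4) follows from $z_0\ge0$ and

$$
\min\{1+\omega,1+1/\omega\}=\frac{a+b}{\max\{a,b\}}.
$$

The second inequality in (4) says that $\kappa<z$. It remains to derive this from $G(R)>2\alpha$ when $\omega\neq1$.

Since $\log\omega$ and $\omega-1$ have the same sign, $|\kappa|<R$. Let $s$ and $t$ be the two arguments of $\Phi$ in $G(r)$. Then $s+t=-(r+\kappa)$ and $t-s=\frac{\omega+1}{\omega-1}(\kappa-r)$, so

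$$
t^2-s^2=\frac{\omega+1}{\omega-1}(r^2-\kappa^2)=2\log\omega+\frac{\omega+1}{\omega-1}(r^2-R^2).
$$

With $\varphi=\Phi'$, it follows that

$$
G'(r)=\frac{\varphi(s)-\omega\varphi(t)}{\omega-1}
=\frac{\omega\varphi(t)}{\omega-1}\Big[\exp\Big\{\frac{\omega+1}{2(\omega-1)}(r^2-R^2)\Big\}-1\Big].
$$

This is negative for $|r|<R$, whether $\omega>1$ or $\omega<1$. Therefore $2\alpha<G(R)<G(\kappa)=2\Phi(-\kappa)$, and so $\kappa<z$.

For the last assertion we argue as in [4]. At $r=R$ the mean of $s$ and $t$ is $\rho=-(\kappa+R)/2<0$. For $h\ge0$ the function $h\mapsto\Phi(\rho+h)+\Phi(\rho-h)$ is nondecreasing, because $|\rho+h|\le|\rho-h|$. Thus $G(R)\ge2\Phi(\rho)$, which exceeds $2\alpha$ when $(\kappa+R)/2<z$. ∎

### A.3 Proof of Proposition 3

The cases $\gamma=0,1$ are trivial, so let $0<\gamma<1$ and put $c=\Phi^{-1}(1-\gamma)$. We drop the index $j$. Let $\mu=\min_i\theta^{(i)}\le-\Delta$ and $S=\{i:\theta^{(i)}=\mu\}$, and choose $k\in S$ to minimize $c\,\tau_k$.

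By consistency, the endpoint that supplies $\hat\theta^{\min}$ belongs to $S$ with probability tending to one. On that event, $p^{\min}\le\gamma$ implies

$$
\sqrt n\,(\hat\theta^{(k)}-\mu)\ \ge\ \sqrt n\,(\hat\theta^{\min}+\Delta)\ \ge\ c\sqrt n\,\sigma^{\min}\ \ge\ \min_{i\in S}\,c\sqrt n\,\sigma^{(i)} .
$$

The left side converges in distribution to $N(0,\tau_k^2)$, and the right side converges in probability to $c\,\tau_k$. Slutsky's theorem gives

$$
\limsup_{n\to\infty} P(p^{\min}\le\gamma)\le1-\Phi(c)=\gamma.
$$

If $\mu<-\Delta$, then $(\hat\theta^{\min}+\Delta)/\sigma^{\min}\to-\infty$ in probability, so $P(p^{\min}\le\gamma)\to0$. Changing the signs of all estimates and parameters gives the statements for $p^{\max}$. ∎
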